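\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Bayesian aggregation of two forecasts beyond the Gaussian model:
majority votes and a converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ernst, Pemantle, Satop\"a\"a and Ungar found a piecewise rational formula for
aggregating two forecasts, each based on half of a Gaussian noise, under a
uniform prior on the overlap. We show that the same formula is exact, for every
$n$, when each forecaster sees $n$ out of $2n+1$ independent fair votes, the
overlap is uniform, and the majority decides. We then prove a converse for models
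in which the event is the sign of a sum of symmetric i.i.d.\ cues or of a
symmetric L\'evy noise, there are no ties, and the forecasters see these same
shares. If the formula is exact for a positive prior (with continuous density in
the L\'evy case), then the prior is uniform and the model is a majority vote or
Gaussian.
\end{abstract}

\section{Introduction} \label{sec:intro}

Two experts who assess the same event usually rely in part on the same evidence.
A decision maker who hears only their probabilities does not know how large that
part is, and with a single event there is no track record from which to estimate
it. Ernst, Pemantle, Satop\"a\"a and Ungar \cite{EPSU} treated this ``one-shot''
problem in the Gaussian partial information model of \cite{SPU}. They gave each
forecaster half of the information and put a uniform prior on the overlap. For
forecasts $p\le q$, the posterior probability of the event came out to be
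\begin{equation} \label{eq:g}
g(p,q)=g(q,p)=
\begin{cases}
\dfrac{p}{2(1-q)} & \text{if } p+q\le 1,\\[2ex]
1-\dfrac{1-q}{2p} & \text{if } p+q\ge 1.
\end{cases}
\end{equation}
The derivation passes through trivariate normal integrals, yet the normal
distribution does not appear in the answer. This suggests that the Gaussian
assumption might be unnecessary.

Here we determine how far it can be relaxed among symmetric additive models
without ties. Formula \eqref{eq:g} turns out to be exact for a majority of any
odd number of fair votes, starting with three. Our main result,
Theorem~\ref{th:main}, adds that in the two classes of models defined in
\S\ref{sec:models} there are no further examples. In particular, a different
noise cannot be compensated by a different positive prior.

The rest of this section defines the models and discusses earlier work.
\S\ref{sec:vote} computes the aggregator for a finite vote, \S\ref{sec:bayes}
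proves the converse, and \S\ref{sec:compare} works through hypothetical forecasts.

\subsection{Partial information models with non-Gaussian noise}
\label{sec:models}

In both classes of models, $A$ is the event that the total noise in a pool $S$ is
positive. Forecaster $i$ sees the noise in a set $B_i\subseteq S$ and reports the
conditional probability of $A$. The overlap $\rho=|B_1\cap B_2|$ is drawn from a
prior $w$, independently of the noise. Throughout we assume that there are
\emph{no ties}: the total is zero with probability zero.

In a \emph{finite model}, $S$ consists of $2n+1$ i.i.d.\ real cues with a
symmetric law, where $n\ge1$, and $|B_1|=|B_2|=n$. The prior satisfies
$w(\rho)>0$ for $\rho=0,\dots,n$. We write $\xi$ for a cue and $L_t$ for a sum of
$t$ cues.

In a \emph{continuous model}, $S=[0,2]$ carries the increments of a symmetric
L\'evy process $(L_t)$, and $|B_1|=|B_2|=1$. The prior has a continuous, strictly
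positive density $w$ on $[0,1]$. The model of \cite{EPSU} is the case in which
$L$ is a Brownian motion and $w\equiv1$. We make no moment assumptions in either
class.

Let $M,U,V,W$ be the sums of the noise over $B_1\cap B_2$, $B_1\setminus B_2$,
$B_2\setminus B_1$ and $S\setminus(B_1\cup B_2)$. They are independent given
$\rho$. Put $X=M+U$ and $Y=M+V$, and let $F_t$ be the distribution function of
$L_t$. By symmetry and the absence of ties, the forecasts are almost surely
$$p=F(X),\qquad q=F(Y),$$
where $F=F_{n+1}$ in a finite model and $F=F_1$ in a continuous one. Each
forecast by itself is independent of $\rho$, and $\P(A\mid X,\rho)=p$. Symmetry
also gives
\begin{equation} \label{eq:half}
F_s\le 2F_t\qquad (s\le t).
\end{equation}
Reversing the sign of the noise sends $(p,q)$ to $(1-p,1-q)$. Together with
\eqref{eq:half}, this shows that $0<p,q<1$ almost surely. The \emph{revealed
aggregator} is $\P(A\mid p,q)$, and we say that \eqref{eq:g} is \emph{exact} if
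$\P(A\mid p,q)=g(p,q)$ almost surely.

\subsection{Earlier work on aggregation}

The Gaussian model is motivated in \cite{SPU} by the central limit theorem for a
large number of cues, and its parameters are estimated from repeated forecasts in
\cite{SJPU}. Satop\"a\"a \cite{Sat} gives a computational Bayesian aggregator for
one-off predictions that also allows for noisy forecasters. Explicit aggregators
for non-Gaussian data appear in \cite{DDM} and, for conjugate exponential
families, in \cite{LGJW}. The latter paper includes shared samples, but their
sizes are known. A separate literature, beginning with \cite{ABS}, replaces the
prior on information structures by a worst case. We know of no earlier
non-Gaussian model shown to yield \eqref{eq:g}, and of no earlier converse.

Several of our tools are borrowed. Interpolating between independent and
identical copies of a noise is a standard source of covariance identities
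\cite{HPS,Cha,LP}. Proposition~\ref{pr:censor} is an identity of this kind that
also keeps track of the total, and it plays the part that Plackett's formula
\cite{Pla} plays in \cite{EPSU}. The half of the unit square used in
\S\ref{sec:majority} is a familiar model for two independent uniform forecasts;
see \cite{HST}. The truncated exponential weights in \S\ref{sec:tails} are in the
spirit of \cite{FK}.

\section{Aggregation function for a finite vote} \label{sec:vote}

In this section the $2n+1$ cues are independent votes, equal to $1$ with
probability $\beta\in(0,1)$ and to $0$ otherwise. Thus $X$ and $Y$ count the
favorable votes seen by the two forecasters. The overlap is uniform on
$\{0,\dots,n\}$.

\subsection{Computing the posterior for any bias}

Set aside one vote $\varepsilon$ that neither forecaster sees, and let $K$ be the
sum of the other $2n$. The next result replaces the unknown overlap by a
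censoring of two independent counts. It gives the posterior probability of any
event determined by the total.

\begin{proposition} \label{pr:censor}
Let $X',Y'$ be independent $\mathrm{Binomial}(n+1,\beta)$ variables and let
$0\le x\le y\le n$. The law of $K+1$ given $X=x$, $Y=y$ is the law of $X'+Y'$
given $X'\le x$, $Y'>y$.
\end{proposition}

\begin{proof}
Put $\varphi(z)=1-\beta+\beta z$, $P=\varphi(abz)\varphi(z)$ and
$Q=\varphi(az)\varphi(bz)$. Then
$$\E[a^Xb^Yz^K\mid\rho]=P^\rho Q^{n-\rho},\qquad
P-Q=\beta(1-\beta)\,z\,(1-a)(1-b).$$
Summing the geometric series over $\rho$ gives
$$(n+1)\beta(1-\beta)\,\E[a^Xb^Yz^{K+1}]
=\frac{P^{n+1}-Q^{n+1}}{(1-a)(1-b)}
=\frac{\E\big[a^{X'}(b^{X'}-b^{Y'})z^{X'+Y'}\big]}{(1-a)(1-b)} .$$
Division by $(1-a)(1-b)$ forms cumulative sums. Since $X'\le x$ implies
$X'\le y$, comparing coefficients of $a^xb^yz^k$ yields
\begin{multline*}
(n+1)\beta(1-\beta)\,\P(X=x,\,Y=y,\,K+1=k)\\
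=\P(X'\le x,\,Y'>y,\,X'+Y'=k).
\end{multline*}
Normalizing in $k$ completes the proof.
\end{proof}

\subsection{Computing $g$ under majority rule} \label{sec:majority}

\begin{proposition} \label{pr:maj}
If $\beta=1/2$, the overlap is uniform and $A=\{K+\varepsilon\ge n+1\}$, then
\eqref{eq:g} is exact for every $n\ge1$.
\end{proposition}

\begin{proof}
Let $F$ be the $\mathrm{Binomial}(n+1,1/2)$ distribution function. Counts
$x\le y$ produce the forecasts $p=F(x)$ and $q=F(y)$, and are determined by them.
By Proposition~\ref{pr:censor},
$$\P(A\mid p,q)=\P(X'+Y'+\varepsilon\ge n+2\mid X'\le x,\,Y'>y).$$
Take independent uniform variables $\chi_1,\chi_2$ on $[0,1]$ and put
$I_i=(F(i-1),F(i)]$. We may let $(X',Y')=(i,j)$ exactly when
$(\chi_1,\chi_2)\in I_i\times I_j$. Up to endpoints, $I_{n+1-i}=1-I_i$. On the
cell $I_i\times I_j$, the event $\chi_1+\chi_2>1$ therefore has conditional
probability $1$, $1/2$ or $0$, according as $i+j$ is greater than, equal to or
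less than $n+1$. The same is true of the event $i+j+\varepsilon\ge n+2$. Hence
$$\P(A\mid p,q)=\P(\chi_1+\chi_2>1\mid \chi_1\le p,\ \chi_2>q).$$
The conditioning rectangle has area $p(1-q)$. If $p+q\le1$, its part above the
antidiagonal is a triangle of area $p^2/2$. If $p+q\ge1$, its part below the
antidiagonal is a triangle of area $(1-q)^2/2$. This is \eqref{eq:g}.
\end{proof}

The theorem of \cite{EPSU} is the limiting case. By the central limit theorem,
$(\one_A,p,q)$ converges in law as $n\to\infty$ to its Gaussian counterpart. The
identity $\E[(\one_A-g(p,q))h(p,q)]=0$ passes to the limit for every continuous
$h$ with compact support in $(0,1)^2$.

\section{Bayesian models in which the formula is exact} \label{sec:bayes}

\begin{theorem} \label{th:main}
Consider the models of \S\ref{sec:models}, with symmetric noise, no ties and a
positive prior (having a continuous density in the continuous case).
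\begin{enumerate}
\item[(a)] In a finite model, \eqref{eq:g} is exact if and only if the prior is
uniform and $A$ is almost surely the event that a majority of the cues are
positive.
\item[(b)] In a continuous model, \eqref{eq:g} is exact if and only if the prior
is uniform and $L$ is a multiple of Brownian motion.
\end{enumerate}
\end{theorem}

\noindent{\sc Proof:}
In (a), the absence of ties gives $\P(\xi=0)=0$, so the signs of the cues are
fair votes. If $A$ is their majority, the forecasts depend only on the signs, and
sufficiency is Proposition~\ref{pr:maj}. In (b), sufficiency is
\cite[Theorem~1]{EPSU}.

From now on we assume that \eqref{eq:g} is exact. Then
$\E[g(p,q)\mid p]=\P(A\mid p)=p$. Keeping only the first branch of \eqref{eq:g}
gives
\begin{equation} \label{eq:cal}
\E\left[\frac{\one\{p\le q\le 1-p\}}{1-q}\ \Big|\ p\right]\le 2 .
\end{equation}
We treat finite models in \S\ref{sec:unb}--\ref{sec:bdd} and continuous models in
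\S\ref{sec:jump}--\ref{sec:tails}.

\subsection{Exclusion of unbounded cues} \label{sec:unb}

Suppose that $\xi$ is unbounded, so that $p$ has essential infimum $0$. Given
$\rho=0$ the forecasts are independent. Thus \eqref{eq:cal} shows that
$w(0)\,\E[(1-q)^{-1};\,s\le q\le1-s]\le2$ for arbitrarily small $s$. It follows
that $\E[1/p]=\E[1/(1-q)]<\infty$, and so
\begin{equation} \label{eq:light}
\frac{F_n(x)}{F_{n+1}(x)}\le\E[1/p;\ X\le x]\longrightarrow0
\qquad(x\to-\infty).
\end{equation}

We contradict this by considering two small forecasts. Let $s\le1/4$. On
$\{p,q\le s\}$ we have $g(p,q)\le\frac23\min(p,q)$. Since $p=q$ when $\rho=n$,
$$w(n)\,\P(p\le s)\le\E\left[\frac{\one_A}{\min(p,q)};\ p,q\le s\right]
\le\frac23\,\P(p,q\le s).$$
Removing the contribution of $\rho=n$ from the right side leaves
\begin{equation} \label{eq:dep}
\P(p,q\le s,\ \rho<n)\ge\tfrac12 w(n)\,\P(p\le s).
\end{equation}
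Choose $a>0$ so large that $\P(0<\xi<a)>0$ and $F_m(-a)\le w(n)/4$ for
$1\le m\le n$. Let $x$ be a point of the support of $L_n$ with
$s:=F_{n+1}(x)\le1/4$. The support of $L_{n+1}$ meets $(x,x+a)$, so $q\le s$
forces $Y<x+a$. In that case $V\le-a$ or $M\le x+2a$. Given $\rho$, the variable
$V$ is independent of $p$. By \eqref{eq:half}, the left side of \eqref{eq:dep} is
therefore at most
$$\tfrac14w(n)\,\P(p\le s)+2F_{n-1}(x+2a).$$
Since $\P(p\le s)\ge F_n(x)$, we obtain
\begin{equation} \label{eq:heavy}
F_n(x)\le C\,F_{n-1}(x+2a)
\end{equation}
with $C=8/w(n)$. This extends to all sufficiently negative $x$ by passing to the
largest support point not exceeding $x$. By monotonicity it then holds for all
real $x$, with a larger $C$. Convolving \eqref{eq:heavy} with the law of one cue,
and applying it once more, gives
$$F_{n+1}(x)\le C\,F_n(x+2a)\le C^2F_{n-1}(x+4a)
\le\frac{C^2F_n(x)}{\P(\xi\le-4a)} .$$
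This contradicts \eqref{eq:light}.

\subsection{Determination of bounded cues and their prior} \label{sec:bdd}

Rescale so that the essential supremum of $|\xi|$ is $1$. Put $d=\xi+1$. Its law
is symmetric about $1$, and its support $\Gamma\subseteq[0,2]$ contains $0$. Let
$\Sigma_k$ be a sum of $k$ independent copies of $d$, and define
$$H(z)=\P(\Sigma_{n+1}\le1+z).$$
Then $p=H(X+n)$ and $q=H(Y+n)$. Both are at least $H(0)>0$, so
$g(p,q)\ge\min(p,q)/2\ge H(0)/2$.

Let $B=\{V+W\ge n\}$. This event is independent of $X$ and has probability
$H(0)$. As there are no ties, $B\subseteq A$ almost surely, and hence
$\P(A\setminus B\mid p)=p-H(0)$. On $B\cap\{\rho<n\}$ we have $V\ge n-\rho-1$ and
$M\ge-\rho$, so $Y+n\ge1$ and $q\ge H(1)$. On $\{\rho=n\}$ we have $q=p$.
Consequently, for $H(0)<s<s'$, the event $E=\{p\le s,\ s'<q<H(1)\}$ is disjoint
from $B$. Using exactness and then restricting to $\rho=0$, we find
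\begin{align*}
(s-H(0))\,\P(p\le s)\ \ge\ \P(A\cap E)\ &\ge\ \tfrac12H(0)\,\P(E)\\
&\ge\ \tfrac12H(0)\,w(0)\,\P(p\le s)\,\P(s'<q<H(1)).
\end{align*}
Right continuity of $H$ gives $\P(p\le s)>0$. We cancel this factor, let
$s\downarrow H(0)$, and then let $s'\downarrow H(0)$. The result is
\begin{equation} \label{eq:gap}
\P\big(H(0)<H(\Sigma_n)<H(1)\big)=0 .
\end{equation}

Next, $H(z)<H(1)$ for every $z<1$. Indeed, $\Sigma_{n+1}$ has the law of
$2-d+\Sigma_n$ with $d$ independent of $\Sigma_n$, and the event
$\{\Sigma_n\le d<1-z\}$ has positive probability. The latter is clear if $0$ is
an atom of $d$. Otherwise $\P(0<d<1-z)>0$, while $\P(\Sigma_n\le u)>0$ for all
$u>0$.

Thus \eqref{eq:gap} implies that $H(\Sigma_n)=H(0)$ almost surely on
$\{\Sigma_n<1\}$. Any $b\in\Gamma\cap(0,1)$ lies in the support of $\Sigma_n$, so
$H$ is constant on $[0,b)$. In other words,
\begin{equation} \label{eq:nosum}
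\text{no sum of at most $n+1$ points of $\Gamma$ lies in $(1,1+b)$.}
\end{equation}
Suppose that such a $b$ exceeds $1/(n+1)$, and let $k=\lfloor1/b\rfloor\le n$.
Then $(k+1)b\in(1,1+b]$, so \eqref{eq:nosum} forces $b=1/k$. Hence
$\Gamma\cap(1/(n+1),1)$ is finite and $b$ is an atom of $d$. Applying
\eqref{eq:nosum} to $kb+b'$ shows that $\Gamma$ has no point $b'\in(0,b)$, so $0$
is an atom too. The cues therefore have atoms at $\pm1$ and $\pm(1-1/k)$. But
then a tie has positive probability: let $k$ cues equal $1-1/k$, let $k-1$ cues
equal $-1$, and split the other $2(n-k+1)$ evenly between $1$ and $-1$.

We conclude that $n/(n+1)\le|\xi|\le1$ almost surely. A majority of positive cues
then makes the total nonnegative, and a majority of negative cues makes it
nonpositive. Since there are no ties, $A$ is the majority event.

It remains to identify the prior. Return to the vote counts of
\S\ref{sec:majority} and condition on $X=0$, so that $p=2^{-n-1}\le q\le1-p$. Now
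$A$ occurs exactly when all of the other $n+1$ votes are favorable, and then
$Y=n-\rho$. So $\P(A,\,Y=y\mid X=0)=p\,w(n-y)$, and exactness reads
$$\big[\,2(1-F(y))-2^{-y}\big]\,w(n-y)
=\sum_{m=y+1}^{n}\binom my2^{-m}\,w(n-m).$$
For $y<n$ the right side is positive, so the bracket is nonzero. These equations
determine $w(1),\dots,w(n)$ successively from $w(0)$. The uniform prior satisfies
them by Proposition~\ref{pr:maj}, so $w$ is uniform. This proves (a).

\subsection{Exclusion of pure jump noise} \label{sec:jump}

In a continuous model, write $\E e^{i\lambda L_t}=e^{-t\psi(\lambda)}$ with
$$\psi(\lambda)=\tfrac12\sigma^2\lambda^2+\int(1-\cos\lambda j)\,\nu(dj).$$
The absence of ties means that $\sigma>0$ or $\nu(\mathbb R)=\infty$. Hence
$\psi$ is unbounded, and $F_t$ is continuous for $t>0$
\cite[Theorem~27.4]{Sato}. The quantile function recovers $X$ and $Y$ almost
surely from $p$ and $q$, so exactness says that $\P(A\mid X,Y)=g(F(X),F(Y))$.

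In this subsection we suppose that $\sigma=0$. We will see that rapidly
oscillating functions of $X-Y$ detect only overlaps near $1$, where the correct
aggregate is $p$ rather than $g(p,p)$.

Put $P_tf(x)=\E f(x+L_t)$ and $\Delta_jf(x)=f(x+j)-f(x)$. Norms and inner
products are taken in the jump variables, in $L^2(\nu)$ or $L^2(\nu\otimes\nu)$.
Theorems 1.1 and 1.5 of \cite{LP}, applied to the Poisson process of jumps, give
for bounded Borel $f$ and $h$
\begin{gather}
t\,\norm{\Delta P_tf(x)}^2+\tfrac12t^2\,\norm{\Delta\Delta P_tf(x)}^2
\le\Var f(x+L_t), \label{eq:fock}\\
\Cov\big(f(L_t),h(L_t)\big)=\int_0^t\!\!\int
\E\big[\Delta_jP_{t-s}f(L_s)\,\Delta_jP_{t-s}h(L_s)\big]\,\nu(dj)\,ds .
\label{eq:cov}
\end{gather}
Fix $c<0$ with $F(c)=1/4$. Let $\lambda$ run through a sequence along which
$\psi=\psi(\lambda)$ is positive and tends to infinity.

\begin{lemma} \label{lem:osc}
Suppose that $\sigma=0$. Let $\eta_1,\eta_2:\mathbb R\to[0,1]$ be nonincreasing
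and vanish on $(c,\infty)$. Then
\begin{align*}
2\psi\,\E\big[\eta_1(X)\eta_2(Y)e^{i\lambda(X-Y)}\big]
&\to w(1)\,\E[\eta_1(X)\eta_2(X)],\\
2\psi\,\E\big[\one_A\,\eta_1(X)\eta_2(Y)e^{i\lambda(X-Y)}\big]
&\to w(1)\,\E[F(X)\eta_1(X)\eta_2(X)].
\end{align*}
The left sides are bounded uniformly in $\lambda,\eta_1,\eta_2$.
\end{lemma}

\begin{proof}
The function $\omega(j)=|e^{i\lambda j}-1|/\sqrt{2\psi}$ has norm $1$ and tends
to $0$ uniformly. Hence $\omega\otimes\omega\to0$ weakly in $L^2(\nu\otimes\nu)$.
Taking $h(x)=e^{i\lambda x}$ in the bilinear identity \eqref{eq:cov}, and using
$\int_0^te^{-(t-s)\psi}ds\le1/\psi$, we get
\begin{equation} \label{eq:one}
\big|\E\big[f(L_t)(e^{i\lambda L_t}-e^{-t\psi})\big]\big|
\le\sqrt{2/\psi}\ \big\langle\omega,\ \E|\Delta f(L_t)|\big\rangle .
\end{equation}

Fix $\rho\in(0,1)$, put $t=1-\rho$ and $T=M+U+V$, and write $\E_\rho$ for
expectation given $\rho$. Since $\P(A\mid M,U,V,\rho)=F_\rho(T)$, both assertions
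concern
$$\Theta=\eta_1(X)\,\eta_2(Y)\,G(T),\qquad\text{with $G=1$ or $G=F_\rho$}.$$
Let $\Delta^1,\Delta^2$ denote differences in $U$ and in $V$, and set
$$a_\rho(j)=\E_\rho|\Delta^1_j\Theta|+\E_\rho|\Delta^2_j\Theta|,\qquad
b_\rho(j,k)=\E_\rho|\Delta^1_j\Delta^2_k\Theta| .$$
Write each of $e^{i\lambda U}$ and $e^{-i\lambda V}$ as $e^{-t\psi}$ plus a
centered term, and apply \eqref{eq:one} once for each centered factor. As
$X-Y=U-V$, this gives
\begin{multline} \label{eq:two}
2\psi\,\big|\E_\rho[\Theta e^{i\lambda(X-Y)}]-e^{-2t\psi}\,\E_\rho\Theta\big|\\
\le2\sqrt{2\psi}\,e^{-t\psi}\norm{a_\rho}
+4\langle\omega\otimes\omega,b_\rho\rangle .
\end{multline}

We now bound $a_\rho$ and $b_\rho$. Since $F_\rho=P_\rho\one_{(0,\infty)}$,
inequality \eqref{eq:fock} shows that for either choice of $G$ and all $x$,
$$\norm{\Delta G(x)}\le\rho^{-1/2},\qquad
\norm{\Delta\Delta G(x)}\le\sqrt{2F_\rho(x)}/\rho .$$
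By monotonicity, $\E|\Delta_j\eta_i(L_1)|=|\Delta_jP_1\eta_i(0)|$, which has norm
at most $1$ by \eqref{eq:fock}. The product rule and Minkowski's inequality give
$\norm{a_\rho}\le4\rho^{-1/2}$. The product rule also gives
\begin{align*}
|\Delta^1_j\Delta^2_k\Theta|\le{}&|\Delta_j\eta_1(X)\,\Delta_k\eta_2(Y)|
+|\Delta_j\eta_1(X)\,\Delta_kG(T+j)|\\
&+|\Delta_k\eta_2(Y)\,\Delta_jG(T+k)|
+\one\{X,Y\le c\}\,|\Delta_j\Delta_kG(T)| .
\end{align*}
We estimate the contribution of each term to $\norm{b_\rho}$.

Conditioning on $M$ and using monotonicity, the first contributes at most
$\E_\rho[\norm{\Delta P_t\eta_1(M)}\,\norm{\Delta P_t\eta_2(M)}]$. Its integral
over $\rho$ is at most $1$, by Cauchy--Schwarz and \eqref{eq:cov} at time $1$.
The second contributes at most $\rho^{-1/2}$, as one sees by taking the norm
first in $k$ and then in $j$. The third is symmetric to the second. By Jensen's
inequality, the fourth contributes at most
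$$\sqrt2\,\rho^{-1}\,\P(A,\ X\le c,\ Y\le c\mid\rho)^{1/2}.$$
The total noise is $X+Y+W-M$, so this event forces $W-M>2|c|$. Now $W-M$ has
characteristic function $e^{-2\rho\psi}$, and the usual truncation inequality
bounds the probability by $O(\rho)$. The fourth contribution is therefore
$O(\rho^{-1/2})$.

Thus $\int_0^1\norm{b_\rho}\,d\rho$ is bounded independently of $\eta_1,\eta_2$.
Also $\sqrt\psi\,e^{-t\psi}\le t^{-1/2}$. The integral over $\rho$ of the right
side of \eqref{eq:two} is therefore uniformly bounded, and it tends to $0$ by
dominated convergence. What remains is
$\int_0^12\psi e^{-2t\psi}w(\rho)\,\E_\rho\Theta\,d\rho$, which is at most
$\max w$ and tends to $w(1)\lim_{\rho\to1}\E_\rho\Theta$. As $\rho\to1$, the
vector $(X,Y,T+W)$ converges in law to $(L_1,L_1,L_2)$. Its coordinates have no
atoms, and each $\eta_i$ has at most countably many discontinuities. This gives
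the stated limits.
\end{proof}

Put $\zeta(x)=(1-F(x))\one\{x\le c\}$ and $\ell=F(1-F)$. The function $\ell$ is
continuous and nondecreasing on $(-\infty,c]$. On $\{X,Y\le c\}$, formula
\eqref{eq:g} reads $2(1-p)(1-q)g(p,q)=\ell(\min(X,Y))$. Exactness therefore gives
$$2\,\E\big[\one_A\,\zeta(X)\zeta(Y)e^{i\lambda(X-Y)}\big]
=\int_{-\infty}^c\E\big[\one_{(u,c]}(X)\one_{(u,c]}(Y)e^{i\lambda(X-Y)}\big]\,
d\ell(u).$$
Multiply by $2\psi$. Lemma~\ref{lem:osc} applies to the left side directly, and
to the integrand on the right after writing
$\one_{(u,c]}=\one_{(-\infty,c]}-\one_{(-\infty,u]}$. By bounded convergence,
$$\E\big[2p(1-p)^2;\ X\le c\big]=\E\big[p(1-p);\ X\le c\big].$$
This is impossible, because $2(1-p)\ge3/2$ when $X\le c$. Hence $\sigma>0$.

\subsection{Computation of the density on the diagonal} \label{sec:diag}

Rescale so that $\sigma=1$, and let $\gamma_v$ be the centered normal density
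with variance $v$. The density $f_t$ of $L_t$ is a mixture of translates of
$\gamma_t$. It is positive and continuous, vanishes at infinity, and is at most
$t^{-1/2}$. Write $f=f_1$ and, as before, $t=1-\rho$. Consider
\begin{equation} \label{eq:dens}
\int_0^1w(\rho)\,\E_\rho\big[f_t(x-M)\,f_t(y-M)\,G(x+y-M)\big]\,d\rho .
\end{equation}
For $G=1$ this is the density $D(x,y)$ of $(X,Y)$. For $G=F_\rho$ it is the
density $N(x,y)$ of $(X,Y)$ on the event $A$. Both are continuous, since the
expectation is at most $t^{-1/2}$. Exactness thus gives
$N(x,y)=g(F(x),F(y))D(x,y)$ everywhere.

We claim that, as $\epsilon\downarrow0$,
\begin{equation} \label{eq:kink}
\begin{split}
\big[D(x,x)-D(x-\epsilon,x+\epsilon)\big]/\epsilon&\to w(1)f(x),\\
\big[N(x,x)-N(x-\epsilon,x+\epsilon)\big]/\epsilon&\to w(1)f(x)F(x).
\end{split}
\end{equation}
Let $J,J'$ be the jump parts of $U,V$, and put $Z=J'-J$. Since
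$\gamma_t(u)\gamma_t(v)=\gamma_{t/2}(\frac{u+v}2)\gamma_{2t}(v-u)$, the
expectation in \eqref{eq:dens} at $(x-\epsilon,x+\epsilon)$ equals
$\E_\rho[r\,\gamma_{2t}(2\epsilon-Z)]$, where
\begin{align*}
r&=\E_\rho\big[\gamma_{t/2}\big(x-M-\tfrac{J+J'}2\big)\,G(2x-M)\mid J,J'\big]\\
&=\E_\rho\big[f_\rho\big(x-\tfrac{U+V}2\big)\,G\big(x+\tfrac{U+V}2\big)
\mid J,J'\big].
\end{align*}
The first expression is symmetric in $J,J'$. It is at most $1$, because $M$ has a
normal component of variance $\rho$ and $\rho+t/2\ge1/2$. The second shows that,
as $t\to0$, $r$ tends in probability to $f(x)$ when $G=1$ and to $f(x)F(x)$ when
$G=F_\rho$. After symmetrizing in $J,J'$ and substituting $t=\epsilon^2s$, either
quotient in \eqref{eq:kink} becomes
$$\int_0^{\epsilon^{-2}}w(\rho)\,\E_\rho\Big[r\,\Big(\gamma_{2s}(\tfrac Z\epsilon)
-\tfrac12\gamma_{2s}(\tfrac Z\epsilon+2)
-\tfrac12\gamma_{2s}(\tfrac Z\epsilon-2)\Big)\Big]\,ds .$$
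The integrand is $O(\min(s^{-1/2},s^{-3/2}))$, uniformly in $\epsilon$. For fixed
$s$ we have $Z/\epsilon\to0$ in probability, because
$\int(1-\cos\lambda j)\,\nu(dj)=o(\lambda^2)$ as $\lambda\to\infty$. Since
$\int_0^\infty(\gamma_{2s}(0)-\gamma_{2s}(2))\,ds=1$, dominated convergence
proves \eqref{eq:kink}.

Now let $x<0$ and $p=F(x)<1/2$. For small $\epsilon\ge0$,
$$2(1-F(x+\epsilon))\,N(x-\epsilon,x+\epsilon)
=F(x-\epsilon)\,D(x-\epsilon,x+\epsilon).$$
Compare the values and the right derivatives of the two sides at $\epsilon=0$.
With $D$ and $N$ evaluated at $(x,x)$, this gives
$$2(1-p)N=pD,\qquad D-2N=w(1)\,p\,(1-2p).$$
We solve for $D$, and extend to $x\ge0$ by symmetry and continuity:
\begin{equation} \label{eq:diag}
D(x,x)=w(1)\,F(x)(1-F(x))\qquad(x\in\mathbb R).
\end{equation}

If $\nu=0$, this identifies the prior. In that case \eqref{eq:g} is exact for the
uniform prior, which therefore satisfies \eqref{eq:diag} as well. Subtracting
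$w(1)$ times that identity gives
$$\int_0^1\frac{w(\rho)-w(1)}{\sqrt{1-\rho^2}}\,e^{-x^2/(1+\rho)}\,d\rho=0
\qquad(x\in\mathbb R).$$
By uniqueness of Laplace transforms, $w$ is constant.

\subsection{Exclusion of the remaining jumps} \label{sec:tails}

It remains to rule out $\sigma=1$, $\nu\ne0$. Let $h$ be positive and locally
Lipschitz, with $0\le h'\le\theta h$. Then
$\E h(L_1)\le h(0)+\theta\int_0^\infty h(x)(1-F(x))\,dx$. For $x\ge0$, identity
\eqref{eq:diag} gives $1-F(x)\le2D(x,x)/w(1)$. Inserting \eqref{eq:dens}, we get
\begin{equation} \label{eq:weight}
\E h(L_1)\le h(0)+C\theta\int_0^1\!\!\int f_t(u)^2\,\E h(L_{1-t}+u)\,du\,dt,
\end{equation}
where $C=2\max w/w(1)$. There are two cases.

\medskip\noindent\emph{Case 1: $L_1$ has all exponential moments.}
Then $\E e^{\theta L_t}=e^{t\kappa(\theta)}$, with
$\kappa(\theta)=\theta^2/2+\int(\cosh\theta j-1)\,\nu(dj)$. The tilted density
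$f_t(u)e^{\theta u/2-t\kappa(\theta/2)}$ is again a mixture of translates of
$\gamma_t$, so
$$\int f_t(u)^2e^{\theta u}\,du\le t^{-1/2}e^{2t\kappa(\theta/2)} .$$
Put $\delta(\theta)=\kappa(\theta)-2\kappa(\theta/2)$. With $h(x)=e^{\theta x}$,
inequality \eqref{eq:weight} gives
$$1\le e^{-\kappa(\theta)}+C\theta\int_0^1t^{-1/2}e^{-t\delta(\theta)}\,dt
\le e^{-\kappa(\theta)}+C\theta\sqrt{\pi/\delta(\theta)} .$$
However,
$$\delta(\theta)=\frac{\theta^2}4
+\int2\cosh\frac{\theta j}2\,\Big(\cosh\frac{\theta j}2-1\Big)\,\nu(dj)$$
grows at least exponentially, since $\nu\neq0$. Letting $\theta\to\infty$ gives a
contradiction.

\medskip\noindent\emph{Case 2: $\E e^{\theta L_1}=\infty$ for some $\theta>0$.}
We first prove the analogue of \eqref{eq:light}: for every $s\in(0,1)$,
\begin{equation} \label{eq:light2}
F_s(x-1)/F(x)\longrightarrow0\qquad(x\to-\infty).
\end{equation}
Suppose instead that the ratio is at least $\epsilon>0$ along a sequence
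$x\to-\infty$. The event $\Omega_0=\{1-\rho\ge s,\ |M|\le1\}$ has positive
probability. On it, \eqref{eq:half} gives
$$\P(X\le x\mid\rho,M,V)\ge\tfrac12F_s(x-1)\ge\tfrac12\epsilon F(x)$$
along the sequence. If $X\le x<0$ and $|Y|\le|x|$, then $p\le q\le1-p$. So
integrating \eqref{eq:cal} over $\{X\le x\}$ yields
$$\tfrac12\epsilon F(x)\,\E\big[(1-q)^{-1};\ \Omega_0,\ |Y|\le|x|\big]\le2F(x).$$
Hence $\E[1/q;\,\Omega_0]=\E[1/(1-q);\,\Omega_0]\le4/\epsilon$. On the other
hand, exchanging the roles of $U$ and $V$ gives
$$\E[1/q;\ \Omega_0,\ Y\le x]\ge\P(\Omega_0,\ Y\le x)/F(x)
\ge\tfrac12\epsilon\,\P(\Omega_0)$$
along the sequence. This contradicts dominated convergence and proves
\eqref{eq:light2}.

Now take $h_R(x)=e^{\theta\min(x,R)}$, and let $m_R=\E h_R(L_1)$, which tends to
infinity with $R$. By \eqref{eq:light2} and symmetry,
$\P(L_s-1>x)=o(\P(L_1>x))$ as $x\to\infty$. Therefore, for each $s\in(0,1)$,
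$$\E h_R(L_s-1)=\int h_R'(x)\,\P(L_s-1>x)\,dx=o(m_R).$$
Moreover $h_R(x+u)\le e^{\theta(|u|+1)}h_R(x-1)$, and
$\int f_t(u)\,\E h_R(L_{1-t}+u)\,du=m_R$. Splitting the integral at $|u|=K$ shows
that, for fixed $t\in(0,1)$ and $K>0$,
$$\frac1{m_R}\int f_t(u)^2\,\E h_R(L_{1-t}+u)\,du
\le\sup_{|u|>K}f_t(u)+o(1)\qquad(R\to\infty).$$
Since $f_t$ vanishes at infinity, the left side tends to $0$. It is also bounded
by $t^{-1/2}$. Dividing \eqref{eq:weight} by $m_R$ and using dominated
convergence gives $1\le0$.

Both cases are impossible, so $\nu=0$, and the prior is uniform by
\S\ref{sec:diag}. This proves (b). \hfill$\Box$

\section{Comparison of models with hypothetical data} \label{sec:compare}

Suppose that seven fair votes decide the event, and that each forecaster sees
three of them. Both find two favorable votes, so both report $11/16$. Direct
enumeration under the uniform prior gives the following values.

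\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
overlap $\rho$ & $0$ & $1$ & $2$ & $3$\\
\hline
$\P(Y=2\mid X=2,\rho)$ & $3/8$ & $5/12$ & $1/2$ & $1$\\
\hline
posterior probability of $\rho$ & $9/55$ & $10/55$ & $12/55$ & $24/55$\\
\hline
$\P(A\mid X=Y=2,\rho)$ & $1$ & $4/5$ & $3/4$ & $11/16$\\
\hline
\end{tabular}
\end{center}

\noindent The posterior mean of the last row is $17/22\approx0.773$, which is
$g(11/16,11/16)$. It lies between the average forecast, $0.688$, and the forecast
obtained by adding log odds, $0.829$.

The formula for votes is not a normal approximation, and replacing the votes by
Gaussian cues destroys it. With three standard normal cues, unequal forecasts
reveal that $\rho=0$, and the revealed aggregator is
$\Phi\big(\sqrt2\,(\Phi^{-1}(p)+\Phi^{-1}(q))\big)$, where $\Phi$ is the standard
normal distribution function. For the forecasts $0.6$ and $0.8$ considered in
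\cite{EPSU}, this gives $0.939$, whereas \eqref{eq:g} gives $0.833$.

We end with the scope of the converse. Theorem~\ref{th:main} says nothing about
priors that vanish somewhere, or about models with ties, such as compound Poisson
noise. Symmetry cannot simply be dropped from part~(a). Take three cues equal to
$1$ with probability $\beta$ and to $-3$ otherwise, with uniform overlap, so that
$A$ requires unanimity. The possible forecasts are $0$ and $\beta^2$. If either
is $0$, both the revealed aggregator and \eqref{eq:g} equal $0$. If both are
$\beta^2$, the revealed aggregator is $2\beta^2/(1+\beta)$. This agrees with
\eqref{eq:g} when $\beta$ is the root of $4\beta^3+\beta^2-2\beta-1$ in
$(3/4,4/5)$.

\end{document}
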